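# An Analysis of Batched Orthogonalization: Arithmetic and Two Square Roots Decode Any Number of 3D Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts $N$ rotations in 3D usually ends with $N$ singular value decompositions, or with $N$ Gram-Schmidt layers and hence $2N$ square roots. We show that, if arithmetic operations are not counted, this cost need not depend on $N$. Fix a compact neighborhood of $SO(3)$ on which SVD orthogonalization is continuous. For $N$ inputs from this set, two square roots in total, or a single $3\times3$ SVD, suffice to produce $N$ exact rotation matrices. The outputs can be made arbitrarily close to those of SVD, and can agree with them to any prescribed order along $SO(3)$.

Among straight-line formulas with nonzero divisors and positive radicands, two roots is optimal for every continuous representation. For $SO(n)$ we use $\lceil n/2\rceil$ roots for all $N$, which is optimal for $n\le6$. The same saving is impossible for directions: $N$ unit vectors in $\mathbb R^3$ need at least $\log_2(N+1)$ roots.

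## 1 Introduction

An unconstrained network output becomes a rotation only after a final orthogonalization. How much of that step must be repeated when a model predicts many rotations, such as all the joints of a skeleton?

Levinson et al. [1] compare two such layers: the nearest-rotation map $\mathtt{SVDO}^+$ and the Gram-Schmidt map $\mathtt{GS}^+$. Under small Gaussian noise their squared errors are $3\sigma^2$ and $6\sigma^2$ to leading order. Neither layer is a rational function. In 3D, the first solves a quartic equation and the second takes two square roots. In the inverse kinematics experiment of [1], the layer is applied once per joint.

We ask how far this irrational part of the computation can be reduced while keeping exact orthogonality, smoothness, and the accuracy of SVD. Our contributions are as follows.

- **A construction whose number of roots is independent of $N$.** On compact input sets where $\mathtt{SVDO}^+$ is continuous, arithmetic and two square roots decode $N$ rotations in 3D, matching SVD to any fixed order. One SVD of an auxiliary matrix can replace the two roots. In dimension $n$, $\lceil n/2\rceil$ roots suffice.
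- **Optimality among straight-line formulas.** The count is exact for $n\le6$. For all $n$, it is within one of optimal among formulas that remain correct for either sign of each root.
- **A limit on sharing.** In the same model, any number of unit vectors in $\mathbb R^n$ can share one root when $n$ is even. When $n\ge3$ is odd, $N$ unit vectors need at least $\log_2(N+1)$ roots.

Thus a large batch of directions in 3D needs more roots than a batch of full rotations. The constructions are existence results. We give no bound on their number of arithmetic operations and claim no practical speedup.

## 2 Related Work

Zhou et al. [2] introduced continuous rotation representations and the Gram-Schmidt layer. Levinson et al. [1] analyzed the error, gradients and smoothness of the SVD layer. Later comparisons [3, 4, 5] concern accuracy and training behavior. Horn [6] expresses the nearest 3D rotation through a $4\times4$ eigenproblem. Baaijens and Draisma [7] show that the nearest-point problem for $SO(n)$ has $2^{n-1}$ complex critical points. These algebraic results describe one particular map, whereas we minimize over all decoders.

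Sharing an expensive operation across many instances is an old idea. Examples are Uhlig's mass production of Boolean functions [8] and Montgomery's batch inversion [9]. We have not found in the literature a bound for orthogonalization that is independent of $N$.

Our main tool is the principle that, for suitable real varieties, a map homotopic to a rational map can be approximated by rational maps. It is due to Bochnak and Kucharz [10] for homogeneous spaces and to Banecki [11] for uniformly retract rational varieties. It descends from Gromov's sprays [12]. Lemma 1 is a version of this principle, and we include a proof for completeness. The new step is to apply it to the points of a variety over a *moving algebra* (a Weil restriction), adding one instance at a time.

The lower bounds use the classical obstructions from algebraic cycles and algebraic vector bundles [13, 14], together with a computation of Adams [15].

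## 3 Analysis

Let $X\subset\mathbb R^p$ be a compact connected real algebraic set. Following [2], a *decoder* for $X$ is a continuous map $f:U\to X$, with $U\subset\mathbb R^d$ open, such that $f\circ\varphi=\mathrm{id}$ for some continuous $\varphi:X\to U$. The representation $\varphi$ and its dimension $d$ are arbitrary.

A *formula with $k$ roots* is a straight-line program that uses real constants, the operations $+,-,\times,\div$, and $k$ square roots. Intermediate values may be reused. The formula is *valid* on a set if all divisors are nonzero and all radicands are positive there. Choosing a sign for each root gives its $2^k$ *branches*. We use two counts:

- $s(X)$ is the least number of roots in a formula that is valid on some $U$ and computes a decoder there.
- $s_\pm(X)$ is the least number when every branch must be valid on $U$ and be a decoder for the same $\varphi$.

Clearly $s(X)\le s_\pm(X)$. Matrix norms are Frobenius norms.

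### 3.1 The number of roots

**Proposition 1.** *Let $n\ge2$ and $N,r\ge1$ be integers, and let $\varepsilon>0$. Let $B\subset\mathbb R^{n\times n}$ be a compact neighborhood of $SO(n)$ on which $\mathtt{SVDO}^+$ is single-valued and continuous. There is a formula $f$ with $\lceil n/2\rceil$ roots such that every branch is valid on $B^N$, maps $B^N$ into $SO(n)^N$, and satisfies*

$$\|f_j(M_1,\dots,M_N)-\mathtt{SVDO}^+(M_j)\|\le\varepsilon\,\operatorname{dist}(M_j,SO(n))^r,\qquad j=1,\dots,N.\tag{1}$$

*For $n=3$, a smooth map $B^N\to SO(3)^N$ satisfying (1) can also be computed with arithmetic and one evaluation of $\mathtt{SVDO}^+$, at a $3\times3$ matrix of positive determinant.*

By (1), $f$ fixes $SO(n)^N$, so it is a decoder. For $r\ge2$ it has the same derivative as SVD along $SO(n)^N$. That derivative determines the leading error $3\sigma^2$ in [1].

Let $\nu(n)$ be the number of integers $1\le i\le n-1$ with $i\equiv0,1,2,4\pmod 8$.

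**Proposition 2.** *For $n\ge2$ and $N\ge1$,*

$$s(SO(n)^N)\ge\lceil\log_2n\rceil,\qquad s_\pm(SO(n)^N)\ge\nu(n).$$

*If the input is split into $N$ blocks and each rotation is decoded from its own block alone, at least $N\lceil\log_2n\rceil$ roots are needed.*

The proof is in Appendix C. Comparing the two propositions gives the following.

**Corollary 1.** *For every $N$ and $2\le n\le6$, we have $s(SO(n)^N)=\lceil n/2\rceil$. In particular,*

$$s(SO(3)^N)=2.$$

*For every $n\ge2$, $s_\pm(SO(n)^N)$ is $\lceil n/2\rceil$ or $\lceil n/2\rceil-1$. It equals $\lceil n/2\rceil$ when $n\equiv2,3,4,5,6\pmod8$.*

In 3D, decoding the joints separately requires $2N$ roots. Proposition 1 shows that an arbitrarily weak coupling between the outputs lowers this to two. Sections 3.2–3.5 prove it.

### 3.2 Deforming rational maps

A map on a compact subset $C$ of a Euclidean space is *rational* if its coordinates are quotients of polynomials whose denominators have no zero on $C$. A continuous map $C\to Z\subset\mathbb R^q$ is *approximable* if it is a uniform limit of rational maps with values in $Z$.

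A *rational retraction* for $Z$ is a map $\rho=a/b$, where $a$ is a polynomial map and $b$ is a polynomial on $\mathbb R^q$. It must send its domain $\{b\ne0\}$ into $Z$ and fix every point of $Z$ in that domain.

**Lemma 1** (cf. [10, 11]). *Suppose $Z$ is covered by domains of rational retractions. Then a continuous map $C\to Z$ that is homotopic to an approximable map is approximable.*

See Appendix A for the proof.

We need a slightly stronger property of the target $X$:

> **(F)** Every finite subset of $X$ lies in the domain of one rational retraction.

Spheres of positive dimension have (F): project stereographically from a pole outside the finite set, then invert the projection. For rotations, put

$$h(A)=(I+S)(I-S)^{-1},\qquad S=\text{the antisymmetric part of }(A-I)(A+I)^{-1}.\tag{2}$$

This is defined when $\det(A+I)\ne0$. It takes values in $SO(n)$ and fixes the rotations in its domain. For $Q\in SO(n)$, the map $A\mapsto Qh(Q^TA)$ is therefore a rational retraction with domain $\det(A+Q)\neq0$. For each rotation $R$, the function $Q\mapsto\det(R+Q)$ is analytic and not identically zero on the connected manifold $SO(n)$. Hence $SO(n)$ has (F).

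### 3.3 Sharing one set of roots

A *seed* for $X$ records a solution of a single instance together with all its algebraic conjugates. It consists of the following data.

1. Commutative real algebras $\mathcal A_u$, one for **every** $u\in\mathbb R^d$. They have the same underlying space $\mathbb R^D$ and the same unit, and their multiplication depends polynomially on $u$.
2. An open set $V\subset\mathbb R^d$, a continuous map $\varphi:X\to V$, and algebra isomorphisms
$$(\chi_u^1,\dots,\chi_u^D):\mathcal A_u\to\mathbb R\times\dots\times\mathbb R$$
that depend continuously on $u\in V$.
3. Elements $\xi(u)\in\mathcal A_u^p$, given by rational functions without poles on $V$, such that $\chi_u^l(\xi(u))\in X$ for all $l$ and $u\in V$.

We require each of the $D$ maps
$$X\to X,\qquad x\mapsto\chi^l_{\varphi(x)}\big(\xi(\varphi(x))\big)\tag{3}$$
to be homotopic to the identity. Outside $V$ the algebras may have complex factors or nilpotents.

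**Proposition 3.** *Suppose $X$ has property (F) and a seed. Let $C$ be a compact subset of a Euclidean space, let $F_1,\dots,F_N:C\to X$ be continuous, and let $\delta>0$. There are rational maps $u:C\to V$ and $\xi_1,\dots,\xi_N:C\to(\mathbb R^D)^p$ such that, for all $x$, $j$ and $l$,*

$$\chi^l_{u(x)}(\xi_j(x))\in X,\qquad\big\|\chi^l_{u(x)}(\xi_j(x))-F_j(x)\big\|<\delta.$$

The point is that one parameter $u(x)$ serves all $N$ maps. The proof exploits the fact that a real point of $X$, multiplied by the unit, solves the equations of $X$ in every algebra. Instances held in this form place no restriction on how $u$ moves.

*Proof.* Let $\mathcal I$ be the ideal of real polynomials vanishing on $X$. Let $\Lambda$ be the set of pairs $(u,\zeta)$, with $u\in\mathbb R^d$ and $\zeta\in\mathcal A_u^p$, such that

- $g(\zeta)=0$ in $\mathcal A_u$ for every $g\in\mathcal I$, and
- $b(\zeta)$ is invertible in $\mathcal A_u$ for some rational retraction $a/b$ of $X$.

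Property (F) gives two kinds of points of $\Lambda$:

- **(a)** $(u,x\cdot1)$, for any $u\in\mathbb R^d$ and $x\in X$;
- **(b)** $(u,\zeta)$, whenever $u\in V$ and all the $\chi_u^l(\zeta)$ lie in $X$.

We first check that $\Lambda$ is covered by domains of rational retractions. Let $\rho=a/b$ be a rational retraction of $X$. For $g\in\mathcal I$, the rational function $g(a/b)$ is identically zero. So whenever $b(\zeta)$ is invertible, $\rho(\zeta)=a(\zeta)b(\zeta)^{-1}$ solves all the equations in $\mathcal I$. Also, the coordinates of $b(x)\big(a(x)-b(x)x\big)$ lie in $\mathcal I$. So $\rho(\zeta)=\zeta$ if, in addition, $\zeta$ already solves the equations.

An element of $\mathcal A_u$ is invertible exactly when multiplication by it has nonzero determinant, and its inverse is then given by Cramer's rule. Therefore $(u,\zeta)\mapsto(u,\rho(\zeta))$ is a rational retraction for $\Lambda$ on the set where $b(\zeta)$ and $b(\rho(\zeta))$ are both invertible. These sets cover $\Lambda$.

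The retractions preserve $u$, so we may apply them to several elements separately. Hence Lemma 1 applies to

$$Z_i=\{(u;\zeta_1,\dots,\zeta_i):(u,\zeta_j)\in\Lambda\text{ for all }j\le i\},\qquad Z_0=\mathbb R^d.$$

We show by induction on $i$ that, for **every** continuous $v:C\to\mathbb R^d$, the map
$$(v;\,F_1\cdot1,\dots,F_i\cdot1):C\to Z_i\tag{4}$$
is approximable. For $i=0$ this is the Weierstrass theorem. Assume it for $i-1$, and take $v=\varphi\circ F_i$.

*Add the new instance.* The first component $u$ of a sufficiently close rational approximation takes values in $V$. Appending $\xi(u)$ gives a rational map, which takes values in $Z_i$ by (b). Thus
$$(v;\,F_1\cdot1,\dots,F_{i-1}\cdot1,\ \xi(v))$$
is approximable.

*Make it scalar.* Identify $\mathcal A_v$ with $\mathbb R\times\dots\times\mathbb R$ through the $\chi^l_v$. The homotopies of the maps (3) deform each of the $D$ components of $\xi(v)$ to $F_i$. By (b), this deformation stays in $Z_i$. Lemma 1 shows that (4) is approximable for $v=\varphi\circ F_i$.

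*Free the parameter.* Move $v$ along a straight line to any other continuous map, leaving the scalar entries fixed. By (a), this homotopy stays in $Z_i$. Lemma 1 completes the induction.

Finally, take $i=N$ and $v=\varphi\circ F_1$, and choose a close rational approximation $(u;\xi_1,\dots,\xi_N)$ of (4). Then $u(C)\subset V$. Each $\chi_u^l$ is an algebra homomorphism, so $\chi_u^l(\xi_j)$ solves the equations of $X$. It is uniformly close to $\chi_v^l(F_j\cdot1)=F_j$. ∎

### 3.4 Seeds from Gram-Schmidt and SVD

**Lemma 2.** *Let $\varphi:X\to\mathbb R^d$ be continuous. Suppose all branches of a formula with $k$ roots are valid and $X$-valued near $\varphi(X)$, and each branch composed with $\varphi$ is homotopic to the identity. Then $X$ has a seed whose maps $(u,\zeta)\mapsto\chi_u^l(\zeta)$ are the branches of a formula with $k$ roots. These roots depend only on $u$.*

*Proof.* Let $\mathcal O$ be the ring of rational functions on $\mathbb R^d$ whose denominators have no zero on $\varphi(X)$. Run the program symbolically, adjoining a variable $y_j$ and the relation $y_j^2=(\text{radicand})$ at the $j$th root. The algebra at that stage is free over $\mathcal O$, with basis the square-free monomials in $y_1,\dots,y_j$.

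Every division can be carried out in this algebra. Indeed, the determinant of multiplication by a divisor is the product of its values on all the branches, so it is a unit of $\mathcal O$.

Rescale each $y_j$ by the square of a common denominator. The relations then become $y_j^2=p_j(u,y_1,\dots,y_{j-1})$ with $p_j$ polynomial. Set
$$\mathcal A_u=\mathbb R[y_1,\dots,y_k]\big/\big(y_j^2-p_j(u,y_1,\dots,y_{j-1})\big)_{j\le k}.$$
This algebra has dimension $2^k$ for every $u$. Near $\varphi(X)$, the $2^k$ sign choices give distinct real solutions, and hence the maps $\chi^l_u$. The symbolic output of the program is $\xi(u)$. ∎

**Gram-Schmidt.** In 3D, $\mathtt{GS}^+$ takes one root for each of the first two columns and completes the frame with a cross product. Its four branches send a rotation $R$ to
$$R\operatorname{diag}(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2),\qquad\epsilon_1,\epsilon_2\in\{\pm1\}.\tag{5}$$
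These maps are homotopic to the identity because $SO(3)$ is connected. Lemma 2 gives a seed with two roots.

**SVD.** Let $R(q)$ be the rotation of a unit quaternion $q$; it is linear in $qq^T$. For $u\in\mathbb R^{3\times3}$, define a symmetric $4\times4$ matrix by $q^TK(u)q=\operatorname{tr}(R(q)^Tu)$, as in [6]. Put
$$c_u(t)=\det(tI-K(u)),\qquad\mathcal A_u=\mathbb R[t]/(c_u),\qquad\varphi(R)=R\operatorname{diag}(3,2,1).$$

The eigenvalues of $K(\varphi(R))$ are $6,0,-2,-4$, and its eigenvectors represent the four rotations (5). Let $V$ be a neighborhood of $\varphi(SO(3))$ on which the eigenvalues stay distinct and $\det u>0$. The maps $\chi_u^l$ evaluate at the ordered eigenvalues.

On $V$, the derivative $c_u'(t)$ is invertible in $\mathcal A_u$. At each eigenvalue, $\operatorname{adj}(tI-K(u))/c_u'(t)$ equals the corresponding projector $qq^T$. Applying the linear map $qq^T\mapsto R(q)$ defines $\xi(u)$ and completes the seed.

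The largest eigenvalue of $K(u)$ is $\operatorname{tr}(\mathtt{SVDO}^+(u)^Tu)$. So one SVD determines the corresponding $\chi_u^l$, which can then be applied to any number of elements by arithmetic.

In higher dimensions we use a cheaper seed than Gram-Schmidt.

**Lemma 3.** *For even $n$, there is a formula with $n/2$ roots that satisfies the hypotheses of Lemma 2 for $X=SO(n)$.*

The first $n/2-1$ roots determine an orthogonal complex structure, and the last root produces the whole frame. Appendix B gives the proof.

### 3.5 Error analysis: proof of Proposition 1

Choose $\delta>0$ and $L$ so that the map $h$ in (2) is defined and $L$-Lipschitz on the ball $\|A-I\|\le2\delta$.

*Approximate frames.* Apply Proposition 3 with $C=B^N$ and $F_j=\mathtt{SVDO}^+(M_j)$. For $n=3$ or $n$ even, Section 3.4 gives a formula with $\lceil n/2\rceil$ roots whose outputs satisfy
$$g_j\in SO(n),\qquad\|g_j-\mathtt{SVDO}^+(M_j)\|<\delta\tag{6}$$
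on every branch. For $n=3$, the SVD seed gives (6) with one SVD instead.

For other odd $n$, approximate $\operatorname{diag}(\mathtt{SVDO}^+(M_j),1)$ in $SO(n+1)$. The last column $c$ of the result is close to $e=e_{n+1}$. Multiply on the left by the reflection in $(c+e)^\perp$ and then by the reflection in $e^\perp$. This rational operation sends $c$ to $e$ and is close to the identity. The upper left block then satisfies (6), provided the approximation was close enough.

*A polynomial with high-order contact.* Let $T_0$ be the $\ell$-fold iterate of the Newton–Schulz map $M\mapsto\frac12M(3I-M^TM)$. Near $SO(n)$ this map preserves singular vectors and sends a singular value $1+t$ to $1+O(t^2)$. Hence
$$T_0(M)-\mathtt{SVDO}^+(M)=O\big(\operatorname{dist}(M,SO(n))^{2^\ell}\big).$$

On $B$, the polynomial $\psi(M)=\|M^TM-I\|^2+(\det M-1)^2$ lies between two positive multiples of $\operatorname{dist}(M,SO(n))^2$. If $2^\ell>2r$, the quotient $(\mathtt{SVDO}^+-T_0)/\psi^r$ therefore extends continuously to $B$. Approximate it by a polynomial map $T_1$, and put $T=T_0+\psi^rT_1$. A close enough approximation gives, on $B$,
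$$\|T(M)-\mathtt{SVDO}^+(M)\|\le\min\Big\{\delta,\ \frac\varepsilon L\operatorname{dist}(M,SO(n))^r\Big\}.\tag{7}$$

*The decoder.* Set
$$f_j=g_j\,h\big(g_j^TT(M_j)\big).$$
This uses only arithmetic. It is defined by (6) and (7), and it lies in $SO(n)$. Since $h$ fixes rotations, $\mathtt{SVDO}^+(M_j)=g_jh\big(g_j^T\mathtt{SVDO}^+(M_j)\big)$. The Lipschitz bound and (7) now give (1). ∎

### 3.6 Unit vectors

The homotopy condition on (3) cannot be dropped. Normalizing a vector has the two branches $\pm x/\|x\|$, and the antipodal map of $S^{n-1}$ is homotopic to the identity exactly when $n$ is even. This parity decides whether a bounded number of roots is enough.

**Proposition 4.** *Let $N\ge1$. If $n\ge2$ is even, then $s((S^{n-1})^N)=1$. If $n\ge3$ is odd, then $s((S^{n-1})^N)\ge\log_2(N+1)$.*

*Proof of the upper bound (see Appendix C for the lower bounds).* Let $n$ be even, and let the inputs satisfy $\frac12\le\|x_j\|\le2$. Lemma 2 and Proposition 3 give unit vectors $g_j$ close to $x_j/\|x_j\|$, using one root in total. Put $z_j=x_j+g_j$, which is nonzero, and
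$$f_j=2\frac{z_j\cdot g_j}{\|z_j\|^2}z_j-g_j.$$
This is a unit vector, and it equals $x_j$ when $\|x_j\|=1$. ∎

### 3.7 Summary

| Target | Roots in separate normalization or Gram-Schmidt layers | Optimal number $s$ |
|---|---|---|
| $SO(3)^N$ | $2N$ | $2$ |
| $SO(n)^N$, $2\le n\le6$ | $(n-1)N$ | $\lceil n/2\rceil$ |
| $SO(n)^N$, $n\ge7$ | $(n-1)N$ | between $\lceil\log_2n\rceil$ and $\lceil n/2\rceil$ |
| $(S^{n-1})^N$, $n$ even | $N$ | $1$ |
| $(S^{n-1})^N$, $n\ge3$ odd | $N$ | at least $\log_2(N+1)$ |

## 4 Conclusion

On compact sets where SVD orthogonalization is continuous, any number of 3D rotations can be decoded with SVD accuracy from arithmetic and the roots needed for one rotation. The reason is that every algebraic conjugate of the single-rotation solution can be deformed to the identity. Directions in 3D lack this property, and the number of roots they need grows with the batch.

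Two questions remain open here: the exact value of $s(SO(n)^N)$ for $n\ge7$, and the amount of arithmetic that sharing requires.

## A Proof of Lemma 1

Let $\rho=a/b$ be a rational retraction for $Z$. Taylor expansion gives polynomials $\alpha$ (vector-valued) and $\beta$, both vanishing at $v=0$, such that
$$b(z+b(z)^2v)=b(z)+b(z)^2\beta(z,v),$$
$$a(z+b(z)^2v)-z\,b(z+b(z)^2v)=a(z)-z\,b(z)+b(z)^2\alpha(z,v).$$
Define
$$\Phi(z,v)=z+\frac{b(z)\alpha(z,v)}{1+b(z)\beta(z,v)}.$$
Its denominator equals $1$ at $v=0$, for every $z$.

Suppose $z\in Z$ and the denominator is nonzero. If $b(z)=0$, then $\Phi(z,v)=z$. Otherwise $a(z)=zb(z)$, and $\Phi(z,v)=\rho(z+b(z)^2v)$. In both cases $\Phi(z,v)\in Z$.

Let $G_t:C\to Z$ be a homotopy with $G_0$ approximable, and let $K$ be its compact image. Cover $K$ by the domains of finitely many retractions $\rho_l=a_l/b_l$, $1\le l\le m$, with associated maps $\Phi_l$. Choose continuous functions $\eta_l:\mathbb R^q\to[0,1]$, compactly supported in $\{b_l\ne0\}$, with $\max_l\eta_l=1$ near $K$.

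For $z,z'\in Z$ close to each other and to $K$, set $z_0=z$ and
$$v_l=\eta_l(z)\frac{z'-z_{l-1}}{b_l(z_{l-1})^2},\qquad z_l=\Phi_l(z_{l-1},v_l),$$
with $v_l=0$ when $z$ is outside the support of $\eta_l$. By compactness and induction on $l$, there is a $\gamma>0$ such that these quantities are defined and continuous whenever $z'\in K$, $z\in Z$ and $\|z-z'\|<2\gamma$. We take $\gamma$ small enough that $\max_l\eta_l(z)=1$ and $b_l(z')\neq0$ whenever $\eta_l(z)\neq0$.

At an index with $\eta_l(z)=1$ we get $z_l=\rho_l(z')=z'$, and all later $v_l$ vanish. Hence $z_m=z'$.

Now suppose $G_t$ is approximable and $\|G_{t'}-G_t\|_\infty<\gamma$. Choose a rational $g:C\to Z$ within $\gamma$ of $G_t$. The continuous functions $v_l(g(x),G_{t'}(x))$ carry $g$ exactly to $G_{t'}$ through $\Phi_1,\dots,\Phi_m$. Replacing them by close polynomial approximations gives rational maps $C\to Z$ arbitrarily close to $G_{t'}$. Finitely many such steps reach $G_1$. ∎

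## B Proof of Lemma 3

Let $n=2m$, let $\varphi$ be the inclusion, and let $B_0$ be a compact neighborhood of $SO(n)$ on which $\det M>0$.

**The first $m-1$ roots.** Let $v_1,\dots,v_n$ be the unnormalized Gram-Schmidt vectors of $M$, which are rational in $M$. Let $d_i$ be the leading $i\times i$ minor of $M^TM$. Set
$$y_0=1,\qquad y_a=\pm\sqrt{d_{2a}}\quad(0<a<m),\qquad y_m=\det M,$$
$$J=\sum_{a=1}^m\frac{y_{a-1}}{y_a}\big(v_{2a}v_{2a-1}^T-v_{2a-1}v_{2a}^T\big).$$
Let $C$ be the compact set of all $(M,y_1,\dots,y_{m-1})$ with $M\in B_0$, taken over all sign choices. Then $J$ is rational on $C$.

The signs $\epsilon_a=\operatorname{sign}(y_a/y_{a-1})$ have product $1$, and $\|v_{2a-1}\|\|v_{2a}\|=|y_a/y_{a-1}|$. Therefore $J=RJ_0R^T$, where
$$J_0=\sum_a\big(e_{2a}e_{2a-1}^T-e_{2a-1}e_{2a}^T\big),\qquad R=\mathtt{GS}^+(M)\operatorname{diag}(1,\epsilon_1,\dots,1,\epsilon_m).$$
The map $R:C\to SO(n)$ is continuous.

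**An auxiliary variety.** Give $\mathbb R^n\oplus\mathbb R^n$ the bilinear form $\langle\cdot,\cdot\rangle$ with matrix $\operatorname{diag}(I,-I)$. Let $Z$ be the set of skew-adjoint operators $H$ such that

- $H^2=PI$ for some real $P$, and
- $\langle H\cdot,\cdot\rangle$ is nondegenerate on some $n$-dimensional isotropic subspace $W$.

Fix $W$ and extend a basis of it to a hyperbolic basis. In this basis
$$H=\begin{pmatrix}A&E\\F&-A^T\end{pmatrix},$$
with $E$ and $F$ antisymmetric. Nondegeneracy on $W$ means that $F$ is invertible. Multiplying out shows that $H^2=PI$ is then equivalent to
$$S:=FA\text{ is antisymmetric},\qquad E=(PI-A^2)F^{-1}.$$

Conversely, take any real $P$, any invertible antisymmetric $F$ and any antisymmetric $S$. With $A=F^{-1}S$, the matrix $E=PF^{-1}-F^{-1}SF^{-1}SF^{-1}$ is antisymmetric, so these data define a point of $Z$.

From an arbitrary $2n\times2n$ matrix $H$, read off $P=\operatorname{tr}(H^2)/2n$, take $F$ to be the antisymmetric part of the lower left block, and take $S$ to be the antisymmetric part of $F$ times the upper left block. Rebuilding a matrix from $(P,F,S)$ is a rational retraction for $Z$ with domain $\det F\ne0$. As $W$ varies, these domains cover $Z$. So Lemma 1 applies.

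**The last root.** In the original coordinates, put $c=\cos\theta$, $s=\sin\theta$ and
$$H_\theta=\begin{pmatrix}cJ_0&sR^T\\sR&-cJ\end{pmatrix},\qquad0\le\theta\le\pi/2.$$
This operator is skew-adjoint. Since $JR=RJ_0$, it satisfies $H_\theta^2=(s^2-c^2)I$. On the isotropic subspace $\{(x,RJ_0x)\}$, the form $\langle H_\theta\cdot,\cdot\rangle$ equals $2(c+s)\,(J_0x)\cdot x'$, which is nondegenerate. Thus $H_\theta$ is a homotopy of maps $C\to Z$.

The map $H_0$ is rational. By Lemma 1, there is a rational $H:C\to Z$ arbitrarily close to
$$H_{\pi/2}=\begin{pmatrix}0&R^T\\R&0\end{pmatrix}.$$
Its scalar $P$ is close to $1$. Take the last root $y=\pm\sqrt P$, and output
$$g=H_{21}(H_{11}+yI)^{-1}.$$

The first $n$ columns of $H+yI$ lie in the $y$-eigenspace of $H$. That eigenspace is isotropic, because $H$ is skew-adjoint and $y\neq0$. Hence
$$(H_{11}+yI)^T(H_{11}+yI)=H_{21}^TH_{21},$$
so $g$ is orthogonal. It is uniformly close to $\pm R$, which lies in $SO(n)$ because $n$ is even.

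On $SO(n)$, each branch is therefore close to, and hence homotopic to, right multiplication by a constant rotation. That map is homotopic to the identity. We used $m$ roots in total. ∎

## C Proofs of the lower bounds

Let $f$ be a decoder computed by a formula with $k$ roots. Replace $U$ by its component containing $\varphi(X)$. The coordinates of $f$ are analytic on $U$. They generate a field extension of $\mathbb R(x)=\mathbb R(x_1,\dots,x_d)$ of some degree $D\le2^k$.

We use the following facts from [13]. A real algebraic set has a fundamental class in Borel–Moore homology with $\mathbb F_2$ coefficients, supported on the closure of its top-dimensional part. A complex variety has such a class with integer coefficients. Inside a manifold, the Poincaré dual of such a class restricts to zero off its support.

### C.1 Arbitrary formulas for rotations

Regard $\mathrm{Spin}(n)$ as a set of unit vectors in the Clifford algebra $\mathbb R^q$, where $q=2^n$. The two lifts $\pm z$ of a rotation $R$ span a line, and these lines form a line bundle $\mathcal L$ on $SO(n)$. The entries of the projector $\Pi(R)=zz^T$ are matrix coefficients of a finite-dimensional representation of $SO(n)$, so they are polynomials in $R$.

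The class $w=w_1(\mathcal L)$ generates $H^1(SO(n);\mathbb F_2)$. By [16],
$$w^j\ne0\quad\text{for }j<2^{\lceil\log_2n\rceil}.\tag{8}$$

Let $\ell(x)$ be the image of $\Pi(f_1(x))$. Choose a column of this projector that is not identically zero. Expand it in a basis of the field extension and clear denominators. This gives a polynomial $q\times D$ matrix $A(x)$ whose column space contains $\ell(x)$ for $x$ in a dense open subset of $U$.

Let $e\le D$ be the generic rank of $A$, and let $\tau$ generate $H^1(\mathbb{RP}^{q-1};\mathbb F_2)$. We claim that $\ell^*\tau^e=0$. This is clear if $e=q$. Otherwise, let $\Gamma\subset\mathbb R^d\times\mathbb{RP}^{q-1}$ be the Euclidean closure of
$$\{(x,\ell'):\operatorname{rank}A(x)=e,\ A(x)^T\ell'=0\}.$$
The displayed set is smooth of codimension $e$, and it differs from its Zariski closure by a set of smaller dimension. So $\Gamma$ supports a fundamental class. The dual class lies in
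$$H^e(\mathbb R^d\times\mathbb{RP}^{q-1};\mathbb F_2)=\mathbb F_2\,\tau^e.$$
It equals $\tau^e$, since a generic fiber meets $\Gamma$ transversally in a linear subspace of codimension $e$.

By continuity, every $(x,\ell')\in\Gamma$ with $x\in U$ satisfies $\ell'\perp\ell(x)$. No real line is orthogonal to itself, so the graph of $\ell$ misses $\Gamma$. This proves the claim.

Pulling back along $\varphi$, restricted to the first factor, gives $w^e=0$. By (8),
$$2^k\ge D\ge e\ge2^{\lceil\log_2n\rceil}.$$

Now suppose each output depends only on its own block of variables. The argument gives degree at least $2^{\lceil\log_2n\rceil}$ for each block. Products of basis elements, one from each block, are linearly independent over $\mathbb R(x)$. To see this, clear denominators in a relation and apply independence in one block at a time, with the other variables fixed. Thus $D\ge2^{N\lceil\log_2n\rceil}$.

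The same cycle argument shows that a sphere $S^{n-1}$, $n\ge2$, has no rational decoder $f$. The closure of the graph of $-f$ in $\mathbb R^d\times S^{n-1}$ would be dual to the generator of $H^{n-1}(S^{n-1};\mathbb F_2)$. The graph of $f$ over $U$ misses it, so $f$ would pull that generator back to zero. This contradicts $f\circ\varphi=\mathrm{id}$, and gives the lower bound for even $n$ in Proposition 4.

### C.2 Formulas that work for every sign choice

Suppose all $2^k$ branches are decoders. Let $\mathcal O$ be as in the proof of Lemma 2, and let $\mathcal A$ be the free $\mathcal O$-algebra of rank $2^k$ constructed there. The first output is a matrix $\xi$ over $\mathcal A$. The matrix $\Pi(\xi)$ is idempotent, because it is so on every branch over an open set. Its image is therefore a finitely generated projective $\mathcal O$-module.

The ring $\mathcal O$ is a localization of a polynomial ring. By Hilbert's syzygy theorem, the module has a finite free resolution, so it is stably free.

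The fiber of this module at $\varphi(R,I,\dots,I)$ is the direct sum of $2^k$ copies of the line $\mathcal L_R$, one for each branch. Thus the sum of $2^k$ copies of $\mathcal L$ is stably trivial on $SO(n)$.

Map $\mathbb{RP}^{n-1}$ to $SO(n)$ by sending $[v]$ to the product of the reflections in $v^\perp$ and $e_1^\perp$. The lifts of this rotation are $\pm ve_1$, so $\mathcal L$ pulls back to the tautological line bundle. By Adams [15], the reduced class of that bundle in $\widetilde{KO}(\mathbb{RP}^{n-1})$ has order $2^{\nu(n)}$. Hence $k\ge\nu(n)$. This completes the proof of Proposition 2. ∎

### C.3 Unit vectors in odd dimensions

Let $n-1=2m>0$, and let $Q\subset\mathbb{CP}^n$ be the quadric $z_1^2+\dots+z_n^2=z_0^2$. Its real points form $S^{2m}$. Multiplication by $i$ identifies the tangent bundle of this sphere with its normal bundle in $Q$, so its self-intersection number is $\pm2$. Hence some class in $H^{2m}(Q;\mathbb Q)$ restricts nontrivially to the sphere.

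Let $a_1,\dots,a_N$ be the copies of this class on $Y=Q^N$, and put $a=\sum_ja_j$. On $(S^{2m})^N$,
$$a^N=N!\,a_1\cdots a_N\neq0.\tag{9}$$

The decoder $f$ extends holomorphically to a connected neighborhood $U'\subset\mathbb C^d$ of $\varphi(X)$, with values in $Y$. Express $f$ through a primitive element of its field, and substitute the $D$ roots of the minimal polynomial. For generic $x\in\mathbb C^d$, this gives an unordered $D$-tuple of points of $Y$. We obtain a rational map from $\mathbb C^d$ to $\operatorname{Sym}^DY=Y^D/S_D$.

Let $\Gamma$ be the closure of its graph. The projection $\pi:\Gamma\to\mathbb C^d$ is proper and birational. By continuity, every $(x,\gamma)\in\Gamma$ with $x\in U'$ satisfies $f(x)\in\gamma$.

The rational cohomology of a quotient by a finite group is the invariant part of the cohomology. So the elementary symmetric functions of the $D$ copies of $a$ on $Y^D$ define classes $e_j\in H^{2mj}(\operatorname{Sym}^DY;\mathbb Q)$. On the incidence space $\{(y,\gamma):y\in\gamma\}=Y^D/S_{D-1}$, with $a$ pulled back from $y$, they satisfy
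$$\sum_{j=0}^D(-1)^je_j\,a^{D-j}=0.$$
Indeed, on $Y^D$ this is the identity $\prod_{l=1}^D(a^{(1)}-a^{(l)})=0$.

Pull this relation back to $\pi^{-1}(U')$, cap it with the fundamental class of $\Gamma$, and push it forward to $U'$. The projection formula gives
$$\sum_{j=0}^D(-1)^j(f^*a)^{D-j}\cap\pi_*\big(e_j\cap[\Gamma]\big)\big|_{U'}=0.$$
For $j>0$, the class $\pi_*(e_j\cap[\Gamma])$ lies in $H^{BM}_{2d-2mj}(\mathbb C^d;\mathbb Q)=0$. For $j=0$ it is $[\mathbb C^d]$. Poincaré duality on $U'$ therefore gives $(f^*a)^D=0$.

Pulling back along $\varphi$ and comparing with (9), we get $2^k\ge D\ge N+1$. This completes the proof of Proposition 4. ∎
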